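\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bsel}{B_{\mathrm{sel}}}
\newcommand{\Bval}{B_{\mathrm{val}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Iteration Price of Context:\\ A Two-Budget Law for Libraries of Interacting Skills}
\author{Claude}
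\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LLM agent can load only part of its skill library into a context window, and it has a limited number of executions in which to learn which part to load. We determine how the first budget sets the second. Suppose that the expected score has interactions up to a fixed order $d\ge2$, that noise is Gaussian, and that each skill calls a bounded number of shared tools and fills at most $1/(2d)$ of the window. For every such library of $n$ skills and every $\eps$ below an inverse polylogarithm of $n$, the minimax number of executions needed to find an $\eps$-optimal feasible set is $\widetilde\Theta(n^d\bar k/\eps^2)$. Here $\bar k$ is the number of skills in an average skill's window under the best packing of the library into windows. A fixed random masking scheme attains this rate. No adaptive method improves on it by more than logarithmic factors, even if it only has to estimate the optimal score. The minimax regret is $\widetilde\Theta(\min\{T,\sqrt{n^d\bar kT}\})$. The lower bound uses interactions to encode a lattice whose Gaussian measure looks continuous to every adaptive experiment of limited energy. For additive scores, and for skills with unboundedly many tools, we show that the law can fail by a polynomial factor.
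\end{abstract}

\section{Introduction}

Agents now keep much of what they know in external libraries of skills and tools. SkillSmith \citep{wei2026} frames the improvement of such a library as a problem with two budgets. A context budget limits what can be loaded, and an iteration budget limits how often the agent can be run. The system estimates main effects and pairwise interactions by masking skills at random, reallocates context adaptively, and frees space by moving shared logic into tools.

Its analysis shows that the estimates are consistent, that the allocation dynamics ascend a fixed utility, and that cheaper skills cannot lower the attainable utility. These results do not connect the two budgets. \emph{How many executions does it take to use a given window well, and how many of them can adaptive search save?}

General linear-bandit theory leaves a polynomial gap. With $n$ skills and interactions up to order $d$, there are about $n^d$ parameters. If at most $k$ skills fit in the window, general bounds place the answer between $n^d/\eps^2$ and $n^dk\log n/\eps^2$ \citep{lattimore2020,maiti2026}. Closing this gap raises three problems.

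\smallskip\noindent\ding{172}\,\textbf{Costs are uneven and shared.}
A window holds many short skills or a few long ones, and skills that call the same tool pay for its description once. The largest feasible size $k$ does not describe such a window.

\smallskip\noindent\ding{173}\,\textbf{Selecting can be easier than estimating.}
A learner may cheaply estimate the best score in each part of the library and then study only the winning part. Such screening gives polynomial savings on some action sets \citep{maiti2026}. A lower bound for recovering the utility therefore does not apply to selection.

\smallskip\noindent\ding{174}\,\textbf{Measurements are adaptive.}
Each execution measures a linear combination of many parameters, chosen after seeing all earlier scores. A hard instance must hide a good set from every such sequence while remaining a bounded polynomial of low degree.

\smallskip
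We show that the answer is governed by one number, the \emph{mean occupancy} $\bar k$ of the library, which can be polynomially smaller than $k$. The proof has three ingredients.

\head{Pack the library: layouts.}
We divide the library into blocks. Any $d$ blocks fit together, and no feasible set holds more than logarithmically many blocks' worth of skills.

\head{Spend iterations: block masking.}
We retrieve a few random blocks and mask each of their skills with probability $1/2$. With suitable retrieval probabilities, this estimates the score of every feasible set at once.

\head{Hide value: lattice codes.}
We use pairwise interactions to make the best score in a block depend on the distance from an unknown vector to a lattice. A lattice Gaussian then gives a higher optimum than a continuous Gaussian. Yet the two assign almost the same probability to \emph{every} transcript of limited energy, so adaptivity does not help to tell them apart.

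\head{Contributions.}
Assume a fixed order $d\ge2$, Gaussian noise, boundedly many tools per skill, and skills that each fill at most $1/(2d)$ of the window.
\ding{172}\,For every library and every $\eps\le1/\mathrm{polylog}(n)$, selecting an $\eps$-optimal set and estimating the optimal score both take $\widetilde\Theta(n^d\bar k/\eps^2)$ executions in the minimax sense. For additive costs the bounds differ by one logarithm. We also determine the minimax regret up to logarithms.
\ding{173}\,An explicit non-adaptive masking scheme attains this sample complexity up to logarithms.
\ding{174}\,The law fails for $d=1$, and it fails without the bound on tools per skill.
The lattice construction also answers a question of \citet{meisami2026} on optimal-value estimation in linear bandits.

\section{Problem Setup}

We fix a library and study the choice of what to load. The integers $d\ge2$ and $r\ge0$ are fixed, and $n\ge d$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$ and $r$. A tilde also hides powers of $\log n$ and, for regret, of $\log T$.

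\subsection{Skills, Tools, and Costs}

Skill $i\in[n]$ has its own text, of cost $c_i\ge0$, and calls a set $\mathcal T_i$ of tools. The description of tool $\tau$ costs $\ell_\tau\ge0$ and is loaded once. For a window of size $C>0$, define
\[
c(S)=\sum_{i\in S}c_i+\sum_{\tau\in\bigcup_{i\in S}\mathcal T_i}\ell_\tau,
\qquad \F=\{S\subseteq[n]:c(S)\le C\}.
\]
Members of $\F$ are \emph{feasible}. Costs are known to the learner. The case $r=0$ below is the additive accounting of \citet{wei2026}, who fold a share of each tool description into $c_i$.

\begin{assumption}[Moderate skills]\label{ass}
Every skill satisfies $|\mathcal T_i|\le r$ and $c(\{i\})\le C/(2d)$.
\end{assumption}

\subsection{Observing a Loaded Set}

The unknown utility is any function of the form
\begin{equation}\label{eq:model}
f(S)=\sum_{e\subseteq S,\ |e|\le d}\beta_e,\qquad 0\le f(S)\le1\ \text{ for all }S\in\F.
\end{equation}
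An execution loads a feasible set $S$ and returns $z=f(S)+\xi$, with fresh noise $\xi\sim\mathcal N(0,1)$. For $d=2$ this is the stationary second-order model of SkillSmith with its Gaussian working noise. The learner may randomize, adapt to all earlier scores, and use unlimited computation.

Our upper bounds hold for any conditionally centered $1$-sub-Gaussian noise, and hence for scores in $[0,1]$. Appendix~\ref{app:main} transfers the lower bounds to binary scores with a logarithmic loss.

\subsection{Measuring Both Budgets}

Let $f^\star=\max_{S\in\F}f(S)$. Let $\Bsel(\eps)$ be the least number of executions with which some learner returns $S\in\F$ satisfying $f(S)\ge f^\star-\eps$, with probability at least $2/3$ for every $f$ in \eqref{eq:model}. Define $\Bval(\eps)$ in the same way for returning a number within $\eps$ of $f^\star$. Let $\Reg(T)$ be the minimax value of $\E\sum_{j\le T}(f^\star-f(S_j))$, where $S_j$ is the $j$th executed set.

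\begin{definition}[Mean occupancy]
Maximizing over partitions $\mathcal P$ of $[n]$ into feasible sets, put
\[
\bar k=\frac1n\max_{\mathcal P}\sum_{P\in\mathcal P}|P|^2 .
\]
\end{definition}
Thus $\bar k$ is the expected size of the window that contains a uniformly random skill, under the best packing.

\section{The Two-Budget Law}

We state the law and then its three ingredients. All proofs are in Appendix~\ref{app:theory}.

\begin{theorem}[Two-budget law]\label{thm:main}
There is $\eta=\eta(d,r)>0$ such that every library satisfying Assumption~\ref{ass} has
\[
\frac{n^d\,\bar k}{\eps^2\log^dn}\ \lesssim\ \Bsel(\eps),\ \Bval(\eps)\ \lesssim\ \frac{n^d\,\bar k\,\log^2n}{\eps^2}
\qquad\text{for }0<\eps\le\frac{\eta}{(\log n)^{2d+4}}.
\]
The upper bound is attained without adaptivity. For every $T\ge1$,
\[
\Reg(T)=\widetilde\Theta\Big(\min\big\{T,\sqrt{n^d\,\bar k\,T}\big\}\Big).
\]
\end{theorem}

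\begin{theorem}[Additive costs]\label{thm:additive}
Let Assumption~\ref{ass} hold with $r=0$. Put $k=\max_{S\in\F}|S|$ and $L_0=\log(e+n\max_ic_i/C)$. Then $\bar k\asymp\frac1n\sum_i\min\{k,C/c_i\}$, and for some $\eta=\eta(d)>0$,
\[
\frac{n^d\,\bar k}{\eps^2}\ \lesssim\ \Bsel(\eps),\ \Bval(\eps)\ \lesssim\ \frac{n^d\,\bar k\,L_0}{\eps^2}
\qquad\text{for }0<\eps\le\frac{\eta}{L_0^2}.
\]
\end{theorem}

\head{Reading the law.}
For equal costs $\bar k\asymp k$, so counting parameters underestimates the budget by a factor of order $k$. If also $k\asymp n$, the bounds match up to constants. In contrast, take $\sqrt n$ skills of cost $C/\sqrt n$ and give the rest cost $C/(2d)$. Then $k\asymp\sqrt n$ but $\bar k\asymp1$, so the general upper bound is too large by a factor of $\sqrt n$.

The law also prices tool extraction. Lowering costs enlarges $\F$ and cannot decrease $\bar k$. If extraction multiplies $\bar k$ by some factor, the worst-case number of executions needed to approach the new optimum grows by that factor, up to logarithms.

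\subsection{Packing the Library: Layouts}

\begin{definition}[Layout]
A \emph{layout of load} $\rho\ge1$ gives each skill a \emph{level} $\kappa_i$, which is a power of two with $1\le\kappa_i\le\max\{1,n/(16d)\}$, and partitions $[n]$ into \emph{blocks}. Writing $K=\sum_i\kappa_i$, we require the following.
\begin{enumerate}
\item[(L1)] The skills of a block $b$ share a level $\kappa_b\ge|b|$. The block is \emph{full} if $|b|=\kappa_b$.
\item[(L2)] Every union of at most $d$ blocks is feasible.
\item[(L3)] Every feasible $S$ has $\sum_{i\in S}1/\kappa_i\le\rho$.
\item[(L4)] Summing over blocks that are not full, $\sum_b\kappa_b\le n/2$ and $\sum_b\kappa_b^2\le K/2$.
\end{enumerate}
We write $Q=n^{d-1}K$ and $L=\log(en/\kappa_{\min})$.
\end{definition}

\begin{proposition}[Layouts exist]\label{prop:layout}
Under Assumption~\ref{ass} there is a layout with $K\asymp n\bar k$ and $\rho\lesssim\log n$. If $r=0$, there is one with $K\asymp n\bar k$, $\rho=64d$ and $\kappa_i\asymp\min\{k,C/c_i\}$.
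\end{proposition}

\subsection{Spending Iterations: Block Masking}

One round of \emph{block masking} proceeds as follows.
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,d\}$.
\item Draw one block with probability proportional to $\kappa_b^2$. Independently draw $j-1$ more, each with probability proportional to $\kappa_b$.
\item Execute a uniformly random subset of the union of the drawn blocks.
\end{enumerate}
By (L2), every execution respects the hard context budget.

\begin{proposition}[Uniform estimation]\label{prop:upper}
Fix a layout, $0<\eps\le1$ and $t\ge1$. Each of the following succeeds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(a)] From $O(\rho^dQ(\rho L+t)/\eps^2)$ rounds of block masking, one can estimate $f(S)-f(\emptyset)$ within $\eps$ for all $S\in\F$.
\item[(b)] For any nonempty $\mathcal A\subseteq\F$, one can estimate $f$ within $\eps$ on all of $\mathcal A$ from $O(Q(\rho L+t)/\eps^2)$ executions, drawn independently from a fixed distribution on $\mathcal A$.
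\end{enumerate}
\end{proposition}

Part (a) is explicit. Part (b) is less so, but it executes only sets in $\mathcal A$, which the regret bound needs.

\subsection{Hiding Value: Lattice Codes}

\begin{theorem}[Adaptive lower bound]\label{thm:lower}
There is $\eta=\eta(d)>0$ such that, for every layout and every $0<\eps\le\eta\rho^{-2d-2}L^{-2}$,
\[
\Bsel(\eps),\ \Bval(\eps)\ \gtrsim\ \frac{Q}{\rho^d\eps^2}.
\]
\end{theorem}

\head{The construction.}
The skills loaded from a large block encode a lattice point $v$ in dimension $p$, where $p$ is comparable to the block size. The block contributes a multiple of
\[
\ip\theta v-\tfrac12|v|^2=\tfrac12|\theta|^2-\tfrac12|\theta-v|^2,
\]
where $\theta$ is unknown and $|v|^2$ is a known pairwise interaction. The best score is higher when $\theta$ lies on the lattice, but detecting this takes order $p^2/\eps^2$ executions. Other skills form an address that selects one of about $n^{d-1}$ independent vectors $\theta$ for each block. At most one of all these vectors lies on its lattice. Summing $p^2$ over addresses and blocks gives order $Q$.

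\head{A consequence for linear bandits.}
\citet{meisami2026} shows that estimating the optimal value in dimension $D$ takes $\Theta(D^2/(\eps^2\log D))$ samples on the cube and $O(D^2/\eps^2)$ on every action set, for $\eps\le1$. Whether any set costs more than the cube is left open there. A single block of our construction settles this.

\begin{corollary}\label{cor:value}
For arbitrarily large $D$ there is a finite action set spanning $\R^D$ with the following property. In the linear bandit with unrestricted parameter and standard Gaussian noise, estimating the optimal value within $\eps$ with probability $2/3$ takes $\Omega(D^2/\eps^2)$ adaptive samples.
\end{corollary}

\section{Ablating the Assumptions}

The law needs both the presence of interactions and the bound on tools per skill.

\begin{proposition}\label{prop:ablate}
Each of the following holds for arbitrarily large $n$ and all $0<\eps\le1$.
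\begin{enumerate}
\item[(a)] \textbf{No interactions.} For $d=1$, some library satisfying Assumption~\ref{ass} with $r=1$ has $n\bar k=n^{4/3}$ and $\Bsel(\eps)=\widetilde O(n/\eps^4)$.
\item[(b)] \textbf{Unboundedly many tools.} For $d=2$, some library with $c(\{i\})\le C/4$ for all $i$ has $n^2\bar k\ge n^{5/2}$ and $\Bsel(\eps)=\widetilde O(n^2/\eps^2)$.
\end{enumerate}
\end{proposition}

At inverse polylogarithmic accuracy, both budgets fall below $n^d\bar k$ by a polynomial factor. In (a), the learner screens groups of skills by subsampling them. Theorem~\ref{thm:main} shows that pairwise interactions already rule out such savings in the worst case.

\section{Conclusion and Limitations}

For moderate skills with interactions up to a fixed order $d\ge2$, the minimax iteration budget is the number of interactions times the mean occupancy, divided by $\eps^2$, up to logarithms. Random masking with a fixed retrieval distribution attains it. A method that sees only scores therefore needs further assumptions on the utility to guarantee polynomially fewer executions.

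\head{Limitations.}
The bounds hold for each library but are worst-case over utilities. Logarithmic gaps remain, and the lower bound needs $\eps$ below an inverse polylogarithm in general. We count executions and do not claim efficient algorithms for maximizing the fitted utility or for finding a layout with shared tools. The library is fixed, so skill rewriting and feedback from execution traces lie outside the model.

\appendix
\section{Theoretical Analysis}\label{app:theory}

For a vector, $|\cdot|$ is the Euclidean norm. A random vector $\theta$ is \emph{$1$-sub-Gaussian} if $\E e^{\ip y\theta}\le e^{|y|^2/2}$ for all $y$. Besides Poisson summation and elementary tail bounds, we use three standard inequalities. The first two are in \citet{blm2013}, and the third is due to \citet{anderson1955}.
\begin{itemize}
\item \emph{Bernstein.} Suppose $\E|X|^q\le\frac{q!}2\sigma^2b^{q-2}$ for all integers $q\ge2$. Then the mean of $T$ independent copies is within $\sqrt{2\sigma^2h/T}+bh/T$ of $\E X$ with probability at least $1-2e^{-h}$.
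\item \emph{Sudakov.} If the points of a finite set $X$ are pairwise at least $\delta$ apart and $g$ is a standard Gaussian vector, then $\delta\sqrt{\log|X|}\le A_{\mathrm S}\,\E\max_{x\in X}\ip gx$, with $A_{\mathrm S}$ absolute.
\item \emph{Anderson.} Translating a convex set that is symmetric about $0$ does not increase its standard Gaussian measure.
\end{itemize}

\subsection{Layouts and Counting}

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
\emph{Shared tools.} Call a set \emph{small} if it has cost at most $C/d$ and size at most $\max\{1,n/(16d)\}$. Singletons and subsets of small sets are small. We first show that every feasible $S$ splits into at most $\Delta=O(1)$ small sets.

Regard a skill's own text as a private tool, so that each skill uses at most $r+1$ tools. Put $s=C/(2d(r+1))$. Among the tools used by $S$, give each tool of cost above $s$ its own bin. Pack the others into bins of cost at most $s$, merging bins while this is possible. There are at most $2C/s+1=O(1)$ bins.

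Group the skills of $S$ by the set of bins they use. This gives $O(1)$ groups. In one group, the tools of cost above $s$ are used by every member, so together they cost at most $C/(2d)$. The group's other tools cost at most $(r+1)s=C/(2d)$. Cutting each group into at most $32d$ pieces meets the size limit.

Now form blocks greedily. At each step, remove from the remaining skills a small set whose size is the largest possible power of two, and give its skills that size as their level. All blocks are full, so (L1) and (L4) hold. Subadditivity of $c$ gives (L2).

Let $P$ be small, and order its elements by removal time. Just before its $j$th last element was removed, at least $j$ elements of $P$ remained, so that element has level at least $j/2$. Hence
\[
\sum_{i\in P}1/\kappa_i\le2(1+\log n),\qquad \sum_{i\in P}\kappa_i\ge|P|^2/4 .
\]
Thus (L3) holds with $\rho=2\Delta(1+\log n)$. By Cauchy--Schwarz, every feasible $S$ has $\sum_{i\in S}\kappa_i\ge|S|^2/(4\Delta)$, so $K\ge n\bar k/(4\Delta)$. Conversely, $K=\sum_b|b|^2\le n\bar k$.

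\emph{Additive costs.} Put $k_i=\min\{k,C/c_i\}\ge1$. Let $\kappa_i$ be the largest power of two not exceeding $\max\{1,k_i/(16d)\}$, so that $k_i/(32d)\le\kappa_i\le k_i$. Divide the skills of each level into full blocks and at most one other block. Since $\kappa_ic_i\le C/d$, each block costs at most $C/d$, which gives (L2). The bound $1/\kappa_i\le32d(1/k+c_i/C)$ gives (L3) with $\rho=64d$.

Cauchy--Schwarz gives $|S|^2\le\rho\sum_{i\in S}\kappa_i$ for feasible $S$. Hence $n\bar k\le\rho K$ and $k^2\le\rho K$. The blocks that are not full have distinct levels in $[2,k/(16d)]$. For them, $\sum_b\kappa_b\le k/(8d)$ and $\sum_b\kappa_b^2\le\frac43k^2/(16d)^2\le K/(3d)$. This proves (L4). Finally, $K/2\le\sum_{b\text{ full}}|b|^2\le n\bar k$.
\end{proof}

From now on, fix a layout. Let $\kappa$ range over the powers of two from $\kappa_{\min}$ to $\kappa_{\max}$. Put $S_{\le\kappa}=\{i\in S:\kappa_i\le\kappa\}$ and
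\[
h_\kappa(S)=L|S_{\le\kappa}|+\kappa_{\min}+\log(2\kappa)+t .
\]
Both the upper and the lower bound use the following union bound.

\begin{lemma}[Counting by level]\label{lem:count}
We have $\sum_\kappa\sum_{X\subseteq[n]_{\le\kappa}}e^{-h_\kappa(X)}\le e^{-t}$. Every feasible $S$ satisfies $\sum_\kappa h_\kappa(S)/\kappa\le7\rho L+2t$.
\end{lemma}
\begin{proof}
The first claim follows from $\sum_Xe^{-L|X|}\le(1+e^{-L})^n\le e^{\kappa_{\min}}$ and $\sum_\kappa1/(2\kappa)\le1$. For the second, $\sum_\kappa|S_{\le\kappa}|/\kappa\le2\sum_{i\in S}1/\kappa_i\le2\rho$. The other terms contribute at most $2+4\log2+2t\le5\rho L+2t$.
\end{proof}

\subsection{Estimating All Feasible Sets}

Let $\mathcal A\subseteq\F$. A \emph{design of cost $Q'$} consists of a random variable $\omega$ that determines an executed set $A\in\mathcal A$, together with functions $g_\kappa(S,\omega)$ that depend on $S$ only through $S_{\le\kappa}$ and satisfy
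\begin{equation}\label{eq:design}
\kappa\,|g_\kappa(S,\omega)|\le Q',\qquad \sum_\kappa\kappa\,\E g_\kappa(S,\omega)^2\le Q'\qquad(S\in\mathcal A).
\end{equation}
From $T$ independent rounds with scores $z_j$, form $\hat f(S)=\frac1T\sum_{j}\sum_\kappa z_jg_\kappa(S,\omega_j)$.

\begin{lemma}[Uniform concentration]\label{lem:conc}
For $\eps\le1$, some $T=O(Q'(\rho L+t)/\eps^2)$ gives $\max_{S\in\mathcal A}|\hat f(S)-\E\hat f(S)|\le\eps$ with probability at least $1-2e^{-t}$.
\end{lemma}
\begin{proof}
Since $f$ is bounded and the noise is sub-Gaussian, $\E[|z|^q\mid\omega]\le O(1)^qq!$. So Bernstein's inequality applies to $zg_\kappa(S,\omega)$ with $\sigma^2\lesssim\E g_\kappa^2$ and $b\lesssim Q'/\kappa$. Apply it with $h=h_\kappa(S)$, once for each $\kappa$ and each value of $S_{\le\kappa}$. By Lemma~\ref{lem:count}, the total failure probability is at most $2e^{-t}$. Outside this event, Cauchy--Schwarz and Lemma~\ref{lem:count} give
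\[
|\hat f(S)-\E\hat f(S)|\lesssim\sum_\kappa\left(\sqrt{\frac{\kappa\,\E g_\kappa^2}{T}\cdot\frac{h_\kappa(S)}\kappa}+\frac{Q'}{T}\cdot\frac{h_\kappa(S)}\kappa\right)
\lesssim\sqrt{\frac{Q'(\rho L+t)}T}+\frac{Q'(\rho L+t)}T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
For $|e|\le d$, let $I(e)$ be the set of blocks that meet $e$. Put
\[
\chi_e(S)=(-1)^{|e\cap S|},\qquad \psi_e(S)=\prod_{b\in I(e)}\big(\chi_{e\cap b}(S)-1\big).
\]
Each $\psi_e$ equals $\chi_e$ plus a combination of the $\chi_{e'}$ with $e'\subsetneq e$. Hence $f=f(\emptyset)+\sum_{1\le|e|\le d}a_e\psi_e$ for some coefficients $a_e$.

Let $A$ be a uniform subset of the union of the blocks in $I=I(e)$. We claim that $\E[\chi_e(A)f(A)]=a_e$. If $I(e')\not\subseteq I$, then $\psi_{e'}(A)=0$. Otherwise, the only character in the expansion of $\psi_{e'}$ that can meet every block of $I$ is $\chi_{e'}$. Orthogonality of characters proves the claim.

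Let $\pi_I$ be the probability that block masking draws exactly the set $I$ of blocks, and put $\kappa_I=\max_{b\in I}\kappa_b$. By (L4), the sums over all blocks satisfy $\sum_b\kappa_b\le2n$ and $\sum_b\kappa_b^2\le2K$. Considering the outcome in which $j=|I|$ and a block of level $\kappa_I$ is drawn first, we get
\[
\pi_I\gtrsim\frac{\kappa_I\,n^{d-|I|}}{Q}\prod_{b\in I}\kappa_b\qquad(1\le|I|\le d).
\]
For $\omega=(I,A)$, define
\[
g_\kappa(S,\omega)=\frac{\mathbf 1[\kappa_I=\kappa]}{\pi_I}\sum_{e:\,I(e)=I}\psi_e(S)\chi_e(A).
\]
This depends on $S$ only through $S_{\le\kappa}$, and the claim gives $\E\hat f(S)=f(S)-f(\emptyset)$.

We have $|\psi_e|\le2^d$, and $\psi_e(S)=0$ unless $e$ meets $S$ in every block of $I(e)$. So the sum defining $g_\kappa$ has $O(n^{d-|I|}\prod_{b\in I}|S\cap b|)$ nonzero terms. It follows that $\kappa|g_\kappa|\lesssim Q$. By orthogonality and (L3),
\[
\sum_\kappa\kappa\,\E g_\kappa^2=\sum_I\frac{\kappa_I}{\pi_I}\sum_{e:\,I(e)=I}\psi_e(S)^2\lesssim Q\sum_I\prod_{b\in I}\frac{|S\cap b|}{\kappa_b}\lesssim Q\rho^d .
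\]
Apply Lemma~\ref{lem:conc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
Let $\mathcal V_\kappa$ be the space of functions on $\mathcal A$ given by polynomials of degree at most $d$ in the skills of level at most $\kappa$. By convention, $\mathcal V_{\kappa_{\min}/2}=\{0\}$. Put $D_\kappa=\dim\mathcal V_\kappa-\dim\mathcal V_{\kappa/2}$. Counting monomials gives
\[
Q':=\sum_\kappa\kappa D_\kappa\le\kappa_{\min}+\sum_{1\le|e|\le d}\max_{i\in e}\kappa_i\lesssim Q.
\]
Choose nested bases of these spaces, written as column vectors $\phi_\kappa$. For a distribution $\nu$ on $\mathcal A$, let $\Sigma_\kappa=\E_\nu\phi_\kappa\phi_\kappa^\top$. Among those $\nu$ for which $\Sigma_{\kappa_{\max}}$ is invertible, maximize
\[
\Psi(\nu)=\sum_\kappa\kappa\log\frac{\det\Sigma_\kappa}{\det\Sigma_{\kappa/2}},
\]
where an empty determinant is $1$. Each ratio is the determinant of a Schur complement, so it is bounded above uniformly in $\nu$. On a superlevel set of $\Psi$, each ratio is therefore bounded away from zero, and so is their product $\det\Sigma_{\kappa_{\max}}$. Thus superlevel sets are compact, and a maximizer $\nu$ exists.

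Draw $\omega=A\sim\nu$ and put
\[
g_\kappa(S,A)=\phi_\kappa(S)^\top\Sigma_\kappa^{-1}\phi_\kappa(A)-\phi_{\kappa/2}(S)^\top\Sigma_{\kappa/2}^{-1}\phi_{\kappa/2}(A).
\]
Equivalently, $g_\kappa(S,A)=\sum_jq_j(S)q_j(A)$, where the $q_j$ form an $L^2(\nu)$-orthonormal basis of the orthogonal complement of $\mathcal V_{\kappa/2}$ in $\mathcal V_\kappa$. Hence $\E\hat f=f$ on $\mathcal A$, and
\[
\E g_\kappa(S,A)^2=g_\kappa(S,S),\qquad g_\kappa(S,A)^2\le g_\kappa(S,S)\,g_\kappa(A,A).
\]
The derivative of $\Psi$ toward the point mass at $S$ is $\sum_\kappa\kappa(g_\kappa(S,S)-D_\kappa)$, and it is at most zero. So $\sum_\kappa\kappa g_\kappa(S,S)\le Q'$ for every $S\in\mathcal A$. This gives both conditions in \eqref{eq:design}, and Lemma~\ref{lem:conc} applies.
\end{proof}

With a single space of dimension $D$, this argument is the theorem of \citet{kw1960}. It gives a distribution $\nu$ and a reproducing kernel $g$ such that
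\begin{equation}\label{eq:kw}
|g(S,A)|\le D,\qquad \E_{A\sim\nu}\,g(S,A)^2=g(S,S)\le D,\qquad g(A,A)=D\ \text{ on the support of }\nu.
\end{equation}
The last identity holds because $\E_\nu g(A,A)=D$. Bernstein's inequality then gives uniform accuracy $\eps$ on $\mathcal A$, with probability $1-\delta$, from $O(D\log(2|\mathcal A|/\delta)/\eps^2)$ executions.

\subsection{Lattice Gaussians under Adaptive Measurement}

Let $\Lambda$ be a full-rank lattice in a Euclidean space $V$ of dimension $p$, with dual lattice $\Lambda^*$. Let $\mu$ be the distribution on $\Lambda$ with weights proportional to $e^{-|\theta|^2/2}$, and let $\mathcal N$ be the standard Gaussian on $V$. Call $\Lambda$ \emph{fine} if every nonzero vector of $\Lambda^*$ has length at least $A_0\sqrt p$, where $A_0\ge1$ is an absolute constant fixed in the next proof.

\begin{lemma}[Hiding]\label{lem:hide}
Let $\Lambda$ be fine.
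\begin{enumerate}
\item[(a)] For every $y\in V$ and every $G\succeq0$ with $\operatorname{tr}G\le p$,
\[
0.99\le\frac{\E_\mu\exp(\ip y\theta-\ip\theta{G\theta}/2)}{\E_{\mathcal N}\exp(\ip y\theta-\ip\theta{G\theta}/2)}\le1.01 .
\]
\item[(b)] The distribution $\mu$ is $1$-sub-Gaussian.
\item[(c)] Suppose a learner adaptively chooses a bounded number of vectors $x_j\in V$ and observes $z_j=\ip{x_j}\theta+\xi_j$, with independent standard Gaussian $\xi_j$. If its energy $\sum_j|x_j|^2$ never exceeds $p$, then its transcripts under $\theta\sim\mu$ and $\theta\sim\mathcal N$ are within $0.01$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $J=I+G$. By Poisson summation, the ratio in (a) equals
\begin{equation}\label{eq:poisson}
\frac{\sum_{\omega\in\Lambda^*}\cos(2\pi\ip\omega{J^{-1}y})\,e^{-2\pi^2\ip\omega{J^{-1}\omega}}}{\sum_{\omega\in\Lambda^*}e^{-2\pi^2|\omega|^2}}.
\end{equation}
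For $G=0$ this is at most $1$, which proves (b).

Let $X_u=\{\omega\in\Lambda^*:\ip\omega{J^{-1}\omega}\le u\}$. For $g\sim\mathcal N$,
\[
\E\max_{\omega\in X_u}\ip g\omega\le\sqrt u\,\E|J^{1/2}g|\le\sqrt{u\operatorname{tr}J}\le\sqrt{2pu}.
\]
The points of $X_u$ are at least $A_0\sqrt p$ apart. Sudakov's inequality therefore gives $|X_u|\le e^{su}$, where $s=2A_{\mathrm S}^2/A_0^2$. If $A_0$ is large enough, then
\[
\sum_{\omega\in\Lambda^*}e^{-2\pi^2\ip\omega{J^{-1}\omega}}=\int_0^\infty2\pi^2e^{-2\pi^2u}\,|X_u|\,du\le\frac{2\pi^2}{2\pi^2-s}\le1.001 .
\]
The term $\omega=0$ equals $1$. So the numerator and denominator of \eqref{eq:poisson} are both within $0.001$ of $1$, which proves (a).

For (c), fix the learner's random seed. As a function of $\theta$, the density of a transcript is proportional to $\exp(\ip y\theta-\ip\theta{G\theta}/2)$, where $y=\sum_jz_jx_j$ and $G=\sum_jx_jx_j^\top$. Here $\operatorname{tr}G\le p$. By (a), the likelihood ratio of every transcript lies in $[0.99,1.01]$.
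\end{proof}

We next represent a fine lattice by a number of skills linear in its dimension. A sparse parity-check matrix keeps the required coefficients bounded.

\begin{lemma}[A lattice code in one block]\label{lem:code}
There are absolute constants $\gamma,\eta_0\in(0,1/100)$ and $M,\ell_0$ with the following property. For every set $b$ of at least $\ell_0$ skills, there are a space $V$ of dimension $p\in[\eta_0|b|,|b|]$, a fine lattice in $V$, and a map $v(S)=\sum_{i\in S\cap b}v_i\in V$ with $|v(S)|^2\le M|S\cap b|$. The range of $v$ is symmetric about $0$ and spans $V$. Moreover, the function
\[
\mathrm{val}(\theta)=\frac1p\max_{S\subseteq b}\Big(\ip\theta{v(S)}-\frac12|v(S)|^2\Big)
\]
satisfies the following.
\begin{enumerate}
\item[(a)] If $\theta\sim\mu$, then $\mathrm{val}(\theta)\ge\frac12-\gamma$ with probability at least $0.99$.
\item[(b)] If $\theta\sim\mathcal N$ and $0\le\sigma\le1$, then $\mathrm{val}(\sigma\theta)\le\frac12-3\gamma$ with probability at least $1-e^{-\eta_0|b|}$.
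\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Constants.} Put $\delta_0=1/(A_0\sqrt{200})$. Choose an integer $M>4$ so large that
\begin{equation}\label{eq:M}
8e^{-\delta_0^2(M-4)^2/2}\le\gamma/200,\qquad\text{where }\gamma=(2M+1)^{-4}/100 .
\end{equation}
We then take $\eta_0$ small and $\ell_0$ large. Put $m=\lfloor|b|/(4M)\rfloor$.

\emph{The lattice.} Let $H$ be an $m\times2m$ matrix with independent columns, each a sum of eight independent uniformly random standard basis vectors. Suppose a vector in $\ker H$ has support of size $j\ge1$. No row can be hit exactly once by the $8j$ draws of those columns, so the draws occupy at most $4j$ rows. For $j\le m/100$, the probability that some $j$ columns do this is at most
\[
\binom{2m}j\binom m{4j}\Big(\frac{4j}m\Big)^{8j}\le\big(512e^5(j/m)^3\big)^j\le10^{-j}.
\]
So we can fix $H$ such that every nonzero vector in $V=\ker H$ has more than $m/100$ nonzero coordinates. We have $m\le p\le2m$.

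Let $P$ be the orthogonal projection of $\R^{2m}$ onto $V$. Since $P$ is rational, $\Lambda=\delta_0P\Z^{2m}$ is a full-rank lattice in $V$. Its dual is $\delta_0^{-1}(V\cap\Z^{2m})$. Nonzero dual vectors have length at least $\delta_0^{-1}\sqrt{m/100}\ge A_0\sqrt p$, so $\Lambda$ is fine.

\emph{The encoding.} For each $j\in[2m]$, reserve $M$ positive and $M$ negative skills of $b$. Let $x_j(S)$ be the number of these positive skills in $S$ minus the number of these negative skills in $S$. Put $v(S)=\delta_0Px(S)$. The vector $x(S)$ ranges over $\{-M,\dots,M\}^{2m}$, and $|v(S)|^2\le\|x(S)\|_\infty\|x(S)\|_1\le M|S\cap b|$. Let $\mathrm{dist}(\theta)$ be the distance from $\theta$ to the range of $v$. Then
\[
\mathrm{val}(\theta)=\frac{|\theta|^2-\mathrm{dist}(\theta)^2}{2p}.
\]

\emph{Part (a).} Write $\theta=\delta_0Pz$ with $z\in\Z^{2m}$, and write $z-Pz=H^\top y$. Round $y$ to the nearest integer vector $y'$ and put $z'=z-H^\top y'$. Then $\theta=\delta_0Pz'$. Since the columns of $H$ are nonnegative with sum eight, $\|z'-\theta/\delta_0\|_\infty\le4$. Clipping $z'$ to $[-M,M]^{2m}$ shows that
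\[
\mathrm{dist}(\theta)^2\le\sum_{j=1}^{2m}(|\theta_j|-s)_+^2,\qquad s=\delta_0(M-4).
\]
By Lemma~\ref{lem:hide}(b), $\Pr(|\theta_j|>u)\le2e^{-u^2/2}$, so each term has mean at most $4e^{-s^2/2}$. Markov's inequality and \eqref{eq:M} give $\mathrm{dist}(\theta)^2\le\gamma p$ with probability at least $0.995$. Lemma~\ref{lem:hide}(a), with zero linear term and $G=\gamma I$, gives
\[
\Pr\big(|\theta|^2<(1-\gamma)p\big)\le1.01\,e^{\gamma(1-\gamma)p/2}(1+\gamma)^{-p/2}\le1.01\,e^{-\gamma^2p/4}\le0.005 .
\]
Together these bounds prove (a).

\emph{Part (b).} A ball of radius $\sqrt{8\gamma p}$ has volume at most $(16\pi e\gamma)^{p/2}$, and hence Gaussian measure at most $(8e\gamma)^{p/2}$. The range of $v$ has at most $(2M+1)^{2p}$ points. So $\mathrm{dist}(\theta)^2\le8\gamma p$ has probability at most $(0.08e)^{p/2}\le2^{-p}$. Also, $|\theta|^2>(1+2\gamma)p$ has probability $e^{-\Omega(\gamma^2p)}$. Outside these two events, $\mathrm{val}(\theta)\le\frac12-3\gamma$. Finally, $\mathrm{val}$ is convex, nonnegative and zero at the origin, so $\mathrm{val}(\sigma\theta)\le\mathrm{val}(\theta)$.
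\end{proof}

\subsection{The Adaptive Lower Bound}

We begin with the usual dimension bound \citep[cf.][]{maiti2026,meisami2026}, checking that it holds for bounded utilities.

\begin{lemma}[Dimension bound]\label{lem:dim}
For $\eps\le1/8$, we have $\Bsel(\eps),\Bval(\eps)\gtrsim n^d/\eps^2$.
\end{lemma}
\begin{proof}
By (L2), all sets of size at most $d$ are feasible. So the polynomials of degree at most $d$ on $\F$ form a space of dimension $D=\sum_{j\le d}\binom nj\ge4$. Take $\nu$ and $g$ from \eqref{eq:kw}. Compare the constant utility $1/2$ with $f_A=1/2+4\eps g(\cdot,A)/D$, where $A\sim\nu$. Each $f_A$ satisfies \eqref{eq:model} and has optimum $1/2+4\eps$.

Run the learner on the constant utility, independently of $A$. A selected set is correct for $f_A$ only if $g(S,A)\ge3D/4$, which has probability at most $16/(9D)\le4/9$. A value estimate is correct for $f_A$ with probability at most $1/3$, since it is then wrong for the constant utility. Thus the two transcript laws differ by at least $2/9$ in total variation, on average over $A$. By the chain rule and \eqref{eq:kw}, the relative entropy of the first law with respect to the second is at most $8T\eps^2/D$ on average. Pinsker's inequality gives $T\gtrsim D/\eps^2$.
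\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a power of two $\ell_1\ge\ell_0$, depending only on $d$, such that
\begin{equation}\label{eq:l1}
2^{d\ell/\ell_1}e^{-\eta_0\ell}\le0.01\qquad\text{for all }\ell\ge\ell_1 .
\end{equation}
If $K\le16d\ell_1n$, Lemma~\ref{lem:dim} proves the theorem. Assume otherwise. Then some level exceeds $1$, so all levels are at most $n/(16d)$.

\head{Step 1: code blocks and address blocks.}
By (L4), the full blocks contain at least $n/2$ skills and at least half of $K$. Sort them by decreasing size. Form consecutive groups $\mathcal B_0,\dots,\mathcal B_{d-1}$, closing each group once it holds at least $n/(4d)$ skills. Each group holds at most $n/(2d)$ skills, so there are enough blocks.

The first group has the largest blocks, so $\sum_{b\in\mathcal B_0}|b|^2\ge K/(8d)$. Delete from $\mathcal B_0$ the blocks smaller than $\ell_1$. This loses at most $\ell_1n$ from the sum, leaving
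\begin{equation}\label{eq:mass}
\sum_{b\in\mathcal B_0}|b|^2\ge K/(16d).
\end{equation}
Call the remaining members of $\mathcal B_0$ \emph{code blocks}. Give each the objects $V_b,p_b,v_b,\mu_b$ of Lemma~\ref{lem:code}.

In the other groups, replace each block of size $\kappa$ by pieces of size $\max\{1,\kappa/\ell_1\}$, called \emph{address blocks}. Skills keep their levels. For every code block $b$, each address block has size at most $|b|/\ell_1$ and consists of skills of level at most $|b|$.

For a code or address block $a$, define its \emph{mass} in $S$ as $m_a(S)=|S\cap a|/|a|$. By (L3), the total mass in a feasible set is at most $\ell_1\rho$.

\head{Step 2: the utility.}
For an address block $a$ of size one, put $u_a(S)=|S\cap a|$. For an address block of size $2s$, pair its skills, and let $x(S)\in\{0,\pm1\}^s$ list the differences of their indicators within pairs. Put $u_a(S)=W_sx(S)/s$, where $W_s$ is an $s\times s$ Hadamard matrix. In both cases $u_a$ is linear in the indicators and has dimension at least $|a|/2$. It attains every standard basis vector, and $|u_a(S)|^2\le\min\{1,2m_a(S)\}$. Define
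\[
u(S)=\bigotimes_{j=1}^{d-1}\big(u_a(S)\big)_{a\in\mathcal B_j}\in\R^N,\qquad
w(S)=\Big(\frac{v_b(S)}{\sqrt{p_b}}\Big)_{b\in\mathcal B_0},\qquad \Phi(S)=u(S)\otimes w(S).
\]
Here $N\ge(n/(8d))^{d-1}$. In each of the $d$ tensor factors of $\Phi$, the component belonging to a block has squared norm at most a constant times its mass. Hence $|\Phi(S)|^2\lesssim\rho^d$ on $\F$.

The unknown parameter $\Theta$ consists of vectors $\theta_{\alpha b}\in V_b$, one for each $\alpha\in[N]$ and $b\in\mathcal B_0$. For a penalty $\lambda$ chosen in Step 4, put
\begin{align*}
Z(S)&=\sum_{\alpha,b}\frac{u(S)_\alpha\ip{\theta_{\alpha b}}{v_b(S)}}{p_b},\\
F(S)&=Z(S)-\frac12|w(S)|^2-\lambda\sum_{j=0}^{d-1}\ \sum_{a\ne a'\in\mathcal B_j}m_a(S)m_{a'}(S),
\end{align*}
where the last sum is over ordered pairs. The utility is $f=\frac12+\zeta F$ with $\zeta=5\eps/\gamma$. It has degree at most $d$ because $d\ge2$.

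\head{Step 3: the priors.}
A \emph{cell} is a choice of one block from each group. Sets contained in a cell are feasible by (L2). A cell \emph{owns} $\theta_{\alpha b}$ if $b$ is its code block and each of the $d-1$ components of $\alpha$ is a coordinate of the corresponding address block. Every parameter vector has exactly one owner. For $S$ contained in a cell with code block $b$,
\begin{equation}\label{eq:cell}
F(S)=\frac1{p_b}\Big(\Big\langle\sum_\alpha u(S)_\alpha\theta_{\alpha b},\,v_b(S)\Big\rangle-\frac12|v_b(S)|^2\Big),\qquad |u(S)|\le1,
\end{equation}
and only vectors owned by the cell appear.

Call a cell \emph{quiet} if $F(S)\le\frac12-3\gamma$ for all $S$ contained in it. This is a convex condition on the cell's parameters. It is symmetric about $0$ because the range of $v_b$ is.

Suppose the parameters are independent standard Gaussians. The address part of $S$ has at most $2^{d|b|/\ell_1}$ values. For each value, the sum in \eqref{eq:cell} is a standard Gaussian vector multiplied by $|u(S)|\le1$. By Lemma~\ref{lem:code}(b) and \eqref{eq:l1}, the cell is quiet with probability at least $0.99$.

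For an index $\iota=(\alpha,b)$, define three priors.
\begin{itemize}
\item Under $\Pi_0$, cells are independent, and each is standard Gaussian conditioned on being quiet.
\item $\Pi'_\iota$ is obtained from $\Pi_0$ by dropping the conditioning in the cell that owns $\theta_\iota$.
\item $\Pi_\iota$ is obtained from $\Pi_\iota'$ by drawing $\theta_\iota$ independently from $\mu_b$.
\end{itemize}
The priors $\Pi_0$ and $\Pi'_\iota$ are within $0.01$ in total variation. For a symmetric convex event $E$, Anderson's inequality gives
\[
\E_{\mathcal N}\big[e^{\ip y\theta}\mid E\big]=e^{|y|^2/2}\,\frac{\mathcal N(E-y)}{\mathcal N(E)}\le e^{|y|^2/2}.
\]
With Lemma~\ref{lem:hide}(b) and independence, this shows that $\Theta$ is $1$-sub-Gaussian under all three priors.

\head{Step 4: the optimal values are separated.}
We claim that under each prior, with probability at least $0.99$,
\begin{equation}\label{eq:lip}
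|Z(S)-Z(S')|\lesssim\sqrt{\rho L}\;|\Phi(S)-\Phi(S')|\qquad\text{for all }S,S'\in\F .
\end{equation}
Let $Z_\kappa$ and $\Phi_\kappa$ be the parts of $Z$ and $\Phi$ that belong to code blocks of size $\kappa$. By Step 1, they depend on $S$ only through $S_{\le\kappa}$. The difference $Z_\kappa(S)-Z_\kappa(S')$ is sub-Gaussian with variance proxy $|\Phi_\kappa(S)-\Phi_\kappa(S')|^2/(\eta_0\kappa)$. So, except with probability $2e^{-h_\kappa(S)-h_\kappa(S')}$,
\[
|Z_\kappa(S)-Z_\kappa(S')|\lesssim|\Phi_\kappa(S)-\Phi_\kappa(S')|\sqrt{\frac{h_\kappa(S)+h_\kappa(S')}\kappa}.
\]
Take $t=3$ and a union bound over $\kappa$, $S_{\le\kappa}$ and $S'_{\le\kappa}$. By Lemma~\ref{lem:count}, it fails with probability at most $2e^{-6}<0.01$. Summing over $\kappa$ with Cauchy--Schwarz and Lemma~\ref{lem:count} proves \eqref{eq:lip}.

Assume \eqref{eq:lip}, and let $S$ be feasible. In each group, choose a block of largest mass in $S$. Let $S^\circ$ be the part of $S$ in the resulting cell. Let $\delta_j$ be the mass discarded from $\mathcal B_j$, and put $\delta=\sum_j\delta_j$.

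For each $a\in\mathcal B_j$, the other blocks of $\mathcal B_j$ have total mass at least $\delta_j$. So the penalty sum in $F(S)$ is at least $\sum_j\delta_j^2\ge\delta^2/d$. Replacing one tensor factor at a time gives $|\Phi(S)-\Phi(S^\circ)|\lesssim\sqrt{\rho^{d-1}\delta}$. Also $|w(S)|\ge|w(S^\circ)|$. Hence, for a deterministic $X\asymp\sqrt{\rho^dL}$,
\[
F(S)\le F(S^\circ)+X\sqrt\delta-\lambda\delta^2/d .
\]
Choose $\lambda=dX^4/\gamma^3$. The priors do not depend on this choice. Since $y-y^4/\gamma^3\le\gamma$ for all $y\ge0$, we obtain $F(S)\le F(S^\circ)+\gamma$.

Taking $S'=\emptyset$ in \eqref{eq:lip} also gives
\[
|F(S)|\lesssim\sqrt{\rho^{d+1}L}+\rho+\lambda\rho^2\lesssim\rho^{2d+2}L^2 .
\]
For $\eta$ small enough, the hypothesis on $\eps$ then ensures $0\le f\le1$ on $\F$. We conclude the following.
\begin{itemize}
\item Under $\Pi_0$, with probability at least $0.99$, $f$ satisfies \eqref{eq:model} and $\max_\F F\le\frac12-2\gamma$.
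\item Under $\Pi_\iota$, with probability at least $0.98$, $f$ satisfies \eqref{eq:model} and $\max_\F F\ge\frac12-\gamma$. For the last inequality, make $u(S)$ the $\alpha$th basis vector in \eqref{eq:cell} and apply Lemma~\ref{lem:code}(a).
\end{itemize}
The corresponding values of $f^\star$ differ by at least $\zeta\gamma=5\eps$.

\head{Step 5: no short test separates them.}
Suppose a learner solves either task with $T$ executions. If it returns a set, execute that set $\lceil100/\eps^2\rceil$ more times and average the scores. By Lemma~\ref{lem:dim}, the total is still $O(T)$. In both cases we estimate $f^\star$ within $2\eps$ with probability at least $2/3-0.01$. By Step 4, thresholding this estimate gives a test that answers ``low'' with probability above $0.64$ under $\Pi_0$ and below $0.37$ under every $\Pi_\iota$.

The coefficient of $\theta_\iota$ in $f(S)$ is the vector $x_\iota(S)=\zeta u(S)_\alpha v_b(S)/p_b$. For feasible $S$,
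\[
\sum_{\iota=(\alpha,b)}p_b|x_\iota(S)|^2=\zeta^2|\Phi(S)|^2\lesssim\eps^2\rho^d .
\]
Let $\mathcal E_\iota=\sum_j|x_\iota(S_j)|^2$ be the energy that the test spends on $\theta_\iota$. On every run,
\[
\sum_\iota p_b^2\,\mathbf 1[\mathcal E_\iota>p_b]\le\sum_\iota p_b\,\mathcal E_\iota\lesssim T\eps^2\rho^d .
\]
On the other hand, \eqref{eq:mass} gives $\sum_\iota p_b^2=N\sum_bp_b^2\gtrsim Q$. Suppose $T$ is less than a sufficiently small constant times $Q/(\rho^d\eps^2)$. Then some fixed $\iota$ has $\Pr(\mathcal E_\iota>p_b)\le0.01$ under $\Pi_0$.

Modify the test so that it aborts just before any execution that would make $\mathcal E_\iota$ exceed $p_b$. The modified test answers ``low'' with probability above $0.63$ under $\Pi_0$, and hence above $0.62$ under $\Pi'_\iota$.

Now condition on all parameters except $\theta_\iota$. They have the same law under $\Pi'_\iota$ and $\Pi_\iota$, and they are independent of $\theta_\iota$. Each score is then a known offset plus $\ip{x_\iota(S)}{\theta_\iota}+\xi$, and the energy never exceeds $p_b$. By Lemma~\ref{lem:hide}(c), the modified test answers ``low'' with probability above $0.61$ under $\Pi_\iota$. Whenever it does so, the original test does too. This contradicts the bound $0.37$.
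\end{proof}

\subsection{The Law and Its Consequences}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:additive}]
Take a layout from Proposition~\ref{prop:layout}, so that $Q\asymp n^d\bar k$. A uniform estimate of $f$ within $\eps/2$ solves both tasks. Proposition~\ref{prop:upper}(b), with $t=2$, and Theorem~\ref{thm:lower} give
\[
\frac Q{\rho^d\eps^2}\lesssim\Bsel(\eps),\ \Bval(\eps)\lesssim\frac{Q\rho L}{\eps^2}\qquad\text{for }\eps\le\eps_0:=\eta\rho^{-2d-2}L^{-2}.
\]
In general, $\rho\lesssim\log n$ and $L\lesssim\log n$. For $r=0$ we have $\rho=64d$ and $\kappa_{\min}\asymp\min\{n,C/\max_ic_i\}$, so $L\asymp L_0$. In that case also $n\bar k\asymp K\asymp\sum_i\min\{k,C/c_i\}$. This proves everything except the regret bounds.

For the upper bound on regret, we use phased elimination \citep[Chapter 22]{lattimore2020}. In phase $j\ge1$, apply Proposition~\ref{prop:upper}(b) to the surviving sets, with accuracy $2^{-j}$ and $t=\log(4T^2)$. Keep the sets whose estimates are within $2^{1-j}$ of the best estimate. With probability at least $1-1/T$, an optimal set always survives, and every set executed in phase $j$ has gap at most $2^{3-j}$. Phase $j$ has length $O(4^jQ(\rho L+t))$. Splitting the phases at any gap $x>0$ bounds the regret by $O(1+Q(\rho L+t)/x+Tx)$. Optimizing $x$ gives $O(\sqrt{Q(\rho L+t)T})$. The bound $\Reg(T)\le T$ is trivial.

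For the lower bound, let $\eps$ be the minimum of $\eps_0$ and a small constant times $\sqrt{Q/(\rho^dT)}$, so that $\Bsel(\eps)>T$. Suppose a learner had regret at most $\eps T/3$ for every $f$. By Markov's inequality, a uniformly random one of its executed sets would be $\eps$-optimal with probability at least $2/3$, a contradiction. Hence $\Reg(T)\ge\eps T/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Apply Lemma~\ref{lem:code} to a large block $b$. Take the actions $p^{-1}(v(S),-|v(S)|^2/2)$ for $S\subseteq b$. They span $V\times\R$, so $D=p+1$. The parameter $\zeta(\theta,1)$, with $\zeta=5\eps/\gamma$, has optimal value $\zeta\,\mathrm{val}(\theta)$. An $\eps$-accurate estimate therefore distinguishes $\theta\sim\mu$ from $\theta\sim\mathcal N$ with success probability at least $0.65$ under each. One sample spends energy $\zeta^2|v(S)|^2/p^2=O(\eps^2/p)$ on $\theta$. By Lemma~\ref{lem:hide}(c), $\Omega(p^2/\eps^2)$ samples are needed.
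\end{proof}

\head{Binary scores.}
Suppose a learner attains accuracy $\eps$ from $T$ Bernoulli scores. Given a Gaussian score $z$, feed the learner a bit whose mean is $\frac12+z/s$ clipped to $[0,1]$. For a suitable $s\asymp\sqrt{\log(2T)}$ with $s\ge2$, the bit's overall mean is within $10^{-3}/T$ of $\frac12+f(S)/s$. The learner thus solves the Gaussian problem with accuracy $s\eps$ and probability at least $0.665$. The proofs above tolerate this success probability. Hence $T\log(2T)\gtrsim Q/(\rho^d\eps^2)$ whenever $s\eps\le\eps_0$.

\subsection{Libraries Outside the Law}

\begin{proof}[Proof of Proposition~\ref{prop:ablate}(a)]
Take $k\ge6$ toolkits. Each has one tool of cost $0.4C$, called by $k^2$ skills whose own texts cost $0.6C/k$. Then $n=k^3$ and $\bar k=k$. A feasible set meets at most two toolkits and has at most $k$ skills.

Masking a batch of at most $k$ skills from one toolkit estimates all their effects within $x$, with high probability, in $\widetilde O(x^{-2})$ executions. Indeed, for a uniform subset $A$ of the batch, $-2z\chi_{\{i\}}(A)$ is an unbiased, $O(1)$-sub-Gaussian estimate of $\beta_{\{i\}}$.

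Fix a toolkit, and let $a_1\ge a_2\ge\cdots$ be the positive parts of its effects. Since $0\le f\le1$, we have $a_1+\dots+a_k\le1$. Let $\delta$ be a small constant times $\eps/\log n$. For each power of two $J\le k$, sample the skills independently with probability $p_J=\min\{1,A_1\log n/(\delta^2J)\}$, where $A_1$ is a large constant. Estimate the sampled effects within $\delta/J$. With high probability, this takes $\widetilde O((1+p_Jk)J^2/\delta^2)=\widetilde O(k^2/\delta^4)$ executions, and we stop if it would take more.

For $J\le j<2J$ with $j\le k$, let $\hat a_j$ be the positive part of the $\lceil p_Jj\rceil$th largest estimate. By Chernoff bounds, with high probability the $\lceil p_Jj\rceil$th best sampled skill has rank in $[(1-\delta)j,(1+\delta)j]$, for all $j$ and all toolkits. Then
\[
|\hat a_j-a_j|\le a_{\lceil(1-\delta)j\rceil}-a_{\lfloor(1+\delta)j\rfloor}+\delta/J .
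\]
The gap $a_i-a_{i+1}$ contributes to this bound only if $(i+1)/(1+\delta)\le j\le i/(1-\delta)$. That holds for at most $4\delta i$ integers $j$, and it forces $i<2k$. Since $\sum_{i<2k}i(a_i-a_{i+1})\le2$,
\[
\sum_{j\le k}|\hat a_j-a_j|\le8\delta+\delta\log_2(2k)\le\eps/8 .
\]
So $\widetilde O(n/\eps^4)$ executions give every partial sum $a_1+\dots+a_j$, $j\le k$, in every toolkit within $\eps/8$. These sums identify two toolkits that contain an $\eps/2$-optimal feasible set. Estimate all their effects within $\eps/(4k)$, which takes $\widetilde O(k^3/\eps^2)$ executions. The empirically best feasible set in these two toolkits is $\eps$-optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ablate}(b)]
Take $k$ toolkits of $k$ skills, so that $n=k^2$, and put $c_i=0$. For each nonempty subset $X$ of a toolkit, create a tool of cost $C(1/4)^{|X|}(3/4)^{k-|X|}$ that is called exactly by $X$. Then $j$ skills from one toolkit cost $C(1-(3/4)^j)$.

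A single skill costs $C/4$, and a whole toolkit is feasible, so $\bar k\ge k$. A feasible set that meets several toolkits meets at most four of them, in at most four skills each. Apply the estimate following \eqref{eq:kw} separately to each toolkit and to the family of feasible sets of size at most $16$. The total number of executions is $O((k\cdot k^3+n^2\log n)/\eps^2)=\widetilde O(n^2/\eps^2)$.
\end{proof}

\section{Related Work}

\paragraph{Skill libraries under two budgets.}
The two-budget formulation, the second-order utility and the use of centered random masks come from \citet{wei2026}. They also observe that masking with probability $1/2$ is most informative for a pair when its retrieval frequency is held fixed. Block masking supplies the retrieval distribution. Theorem~\ref{thm:lower} shows that the resulting experiment is nearly minimax optimal among all adaptive procedures.

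\paragraph{Adaptivity in linear bandits.}
\citet{maiti2026} characterize fixed designs by a Gaussian width. They prove adaptive lower bounds for linear rewards on several action sets, including the cube and sets of fixed size. They also construct an action set on which adaptivity gives a polynomial gain, so the width alone does not determine the adaptive complexity. Our upper bound can be read as an estimate of that width for skill libraries, and our main contribution is the matching adaptive lower bound. \citet{meisami2026} studies optimal-value estimation with the moment-matching priors of \citet{cai2011}. Those priors have independent coordinates. Ours ties the coordinates together through a code.

\paragraph{Polynomial rewards.}
\citet{chen2021} obtain regret bounds of order $\sqrt{n^dT}$ for adversarial subset selection with a polynomial link, with constants that depend on the subset size. That dependence is the subject of this paper. \citet{vandoornmalen2026} determine the cost of recovering a low-degree polynomial uniformly on the whole hypercube. We treat budgeted families and the easier tasks of selection and value estimation. For low-rank polynomials on a Euclidean ball, \citet{huang2021} give adaptive methods that exploit the additional structure.

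\paragraph{Optimal design.}
The proof of Proposition~\ref{prop:upper}(b) follows \citet{kw1960}. Weighted criteria built from ratios of nested determinants are classical in polynomial regression \citep{dette1990}. We take the levels of a layout as the weights, so that they match the union bound in Lemma~\ref{lem:count}.

\paragraph{Lattice Gaussians and codes.}
The Poisson-summation method and the sub-Gaussian bound go back to \citet{banaszczyk1993}, and Lemma~\ref{lem:hide}(a) is a smoothing estimate in the sense of \citet{mr2007}. Discrete Gaussians imitate continuous ones in the computational hardness results of \citet{bruna2021} and in the lower bounds for integer sketches of \citet{gribelyuk2025}. Here the estimate is uniform over all measurement matrices of bounded energy, which is what handles adaptivity. The sparse matrix in Lemma~\ref{lem:code} is the usual random construction behind low-density parity-check and expander codes \citep{gallager1962,ss1996}.

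\end{document}
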